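\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf A short proof of stable phaseless recovery with partial support information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}: Zhou and Yu showed that a strong restricted isometry condition makes weighted $\ell_1$ minimization stable for phaseless measurements of a real signal. We give a short, self-contained proof of their theorem, with the same condition and the same constants. The known argument decomposes the tail of the error into a convex combination of sparse vectors and applies a quadratic identity with a tuned parameter. We replace both steps by an operator norm bound on a single set of coordinates.

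\noindent
{\bf Keywords}: Phaseless compressive sensing; Weighted $\ell_1$ minimization; Strong restricted isometry property; Null space property.

\section{Introduction}

In phaseless compressive sensing, a nearly sparse signal $x\in\R^N$ is to be found, up to sign, from the data $y=|Ax|+e$. Here $A\in\R^{m\times N}$ has rows $a_1^T,\dots,a_m^T$, the absolute value is taken entrywise, and $e$ is noise. Voroninski and Xu \cite{vx} introduced the strong restricted isometry property (SRIP) to analyze $\ell_1$ minimization for this problem. Gao, Wang and Xu \cite{gwx} used it to prove stability, and Wang and Xu \cite{wx} characterized exact recovery by a null space property.

Zhou and Yu \cite{zy} extended these results to the case where a guess $\tilde T$ of the support is given. Let $T_0$, with $|T_0|\le k$, be the support of a best $k$-term approximation of $x$. Write $|\tilde T|=\rho k$ and $|\tilde T\cap T_0|=\alpha\rho k$, and fix $\omega\in[0,1]$. The estimator is a solution of
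\begin{equation}\label{min}
\min_{z\in\R^N}\ \nm{z}_{1,\w}:=\omega\nm{z_{\tilde T}}_1+\nm{z_{\tilde T^c}}_1
\quad\text{subject to}\quad \nm{\,|Az|-y\,}_2\le\varepsilon .
\end{equation}
Their main result, \cite[Theorem 1]{zy}, bounds its error under the SRIP. Nearly all of the difficulty lies in a lemma on linear measurements, for whose proof they refer to Chen and Li \cite{cl}. That proof adapts the method of Cai and Zhang \cite{cz}.

In this paper we prove the theorem, including the linear lemma, from the definitions. The idea is to apply $\mathrm{Id}-B^TB$, where $B$ is the linear measurement matrix, to the large entries of the error. The largest remaining entries of the resulting vector then select the one set of coordinates on which restricted isometry is needed.

Section 2 contains the proof and a comparison with earlier arguments. Section 3 records a direct proof of the null space characterization in \cite{zy}, and Section 4 concludes.

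We write $[N]=\{1,\dots,N\}$. The vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere, and $S\triangle T$ is the symmetric difference of $S$ and $T$. The matrix $A_I$ consists of the rows of $A$ indexed by $I$, and $\mathcal N(A_I)$ is its kernel. A vector is $n$-sparse if it has at most $n$ nonzero entries.

\section{SRIP}

A matrix $B$ with $N$ columns has the restricted isometry property (RIP) \cite{ct} of order $n$ with constant $\delta\in[0,1)$ if
\[
(1-\delta)\nm{z}_2^2\le\nm{Bz}_2^2\le(1+\delta)\nm{z}_2^2
\]
for all $n$-sparse $z$. Equivalently, every principal submatrix of the symmetric matrix $\mathrm{Id}-B^TB$ of size at most $n$ has operator norm at most $\delta$. As in \cite{cz,cl}, an order that is not an integer is rounded up, both here and for the SRIP below.

Cai and Zhang \cite{cz} obtained stable recovery from linear measurements when $\delta<\sqrt{(t-1)/t}$ at order $tk$, and Chen and Li \cite{cl} found the weighted analogue. Both thresholds come out of the following inequality.

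\begin{lemma}\label{key}
Let $S\subseteq[N]$, let $r\ge1$ be an integer, and let $B$ have the RIP of order $|S|+r$ with constant $\delta$. Then every $h\in\R^N$ satisfies
\begin{equation}\label{keyeq}
\nm{h_S}_2\le\sqrt{1+\delta}\,\nm{Bh}_2+\delta\sqrt{\nm{h_S}_2^2+\nm{h_{S^c}}_1^2/r}.
\end{equation}
\end{lemma}

\noindent
{\bf Proof of Lemma \ref{key}.}
Put $\tau=\nm{h_{S^c}}_1/r$, $U=S\cup\{i:|h_i|>\tau\}$ and $s=r-|U\setminus S|$. Then
\[
\nm{h_{U^c}}_\infty\le\tau,\qquad \nm{h_{U^c}}_1\le s\tau .
\]
In particular $0\le s\le r$ (if $\tau=0$, then $U=S$ and $s=r$). Define
\[
g=(\mathrm{Id}-B^TB)h_U .
\]
Let $J\subseteq U^c$ index the $s$ largest values of $|g_i|$ outside $U$, with $J=U^c$ if $|U^c|<s$. The set $K=U\cup J$ contains $U$ and has at most $|S|+r$ elements, so the RIP gives
\begin{equation}\label{op}
\nm{g_K}_2\le\delta\nm{h_U}_2 .
\end{equation}
Let $\lambda=\nm{g_{K^c}}_\infty$. We have $|g_i|\ge\lambda$ on $J$, and either $|J|=s$ or $\lambda=0$. Hence
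\begin{equation}\label{greedy}
\sum_{i\notin U}|g_i||h_i|\le\lambda s\tau+\sum_{i\in J}(|g_i|-\lambda)\tau=\tau\nm{g_J}_1\le\tau\sqrt r\,\nm{g_J}_2 .
\end{equation}
By (\ref{greedy}), the Cauchy--Schwarz inequality and (\ref{op}),
\begin{align*}
\nm{h_U}_2^2-\ip{Bh_U}{Bh}=\ip{g}{h}
&\le\nm{g_U}_2\nm{h_U}_2+\nm{g_J}_2\,\tau\sqrt r\\
&\le\delta\nm{h_U}_2\sqrt{\nm{h_U}_2^2+r\tau^2}.
\end{align*}
Since $\nm{Bh_U}_2\le\sqrt{1+\delta}\,\nm{h_U}_2$, we obtain
\[
\nm{h_U}_2-\delta\sqrt{\nm{h_U}_2^2+r\tau^2}\le\sqrt{1+\delta}\,\nm{Bh}_2 ,
\]
which also holds if $h_U=0$. The left side is increasing in $\nm{h_U}_2$ because $\delta<1$. We may therefore replace $\nm{h_U}_2$ by $\nm{h_S}_2$, and (\ref{keyeq}) follows. \hfill$\Box$

\medskip\noindent
{\bf Remark 1}\,\, The splitting at level $\tau$ is taken from \cite{cz}. After it, the proofs in \cite{cz,cl} write $h_{U^c}$ as a convex combination of sparse vectors, using a polytope lemma proved by induction. They then apply the RIP to two families of vectors linked by a quadratic identity, and tune a mixing parameter. Ranjan and Vidyasagar \cite{rv} streamlined this route through the robust null space property, keeping the tuned parameter. The recent treatment of R.~Y.~Zhang \cite{rz} uses the polytope lemma in probabilistic form. It contains the null space constant that (\ref{keyeq}) gives when $Bh=0$, so our contribution is the proof and not that constant.

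The individual tools above are standard. Pairing $Bh_U$ with $Bh$ appears in \cite{c}, and bounds like (\ref{op}) are used in the analysis of thresholding algorithms \cite[Chapter 6]{fr}. Line (\ref{greedy}) is the greedy bound for a fractional knapsack, a dual counterpart of the polytope lemma. The saving comes from choosing $J$ according to $g$: no decomposition, identity or parameter is then needed.

\medskip
We now bring in the weights. Put $\beta=1+\rho-2\alpha\rho$ and
\[
\gamma=\omega+(1-\omega)\sqrt\beta,\qquad
d=\begin{cases}1,&\omega=1,\\ \max\{1,\beta\},&\omega<1.\end{cases}
\]
These are the parameters of \cite{cl,zy}, since $\max\{1,\beta\}=1-\alpha\rho+\max\{\alpha,1-\alpha\}\rho$. The number $\beta k=k+|\tilde T|-2|\tilde T\cap T_0|$ is an integer and is at least $|T_0\triangle\tilde T|$. Thus $dk$ is an integer. Also $\gamma\le\sqrt d$. For $t>d$ let
\[
L=t-d+\gamma^2,\qquad \mu=\sqrt{(t-d)/L}.
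\]
In this notation the constants of \cite{zy} are
\begin{equation}\label{const}
C_1=\frac{\mu\sqrt{2(1+\delta)}}{\mu-\delta},\qquad
C_2=\frac{\sqrt2\,\delta\gamma+\sqrt{L(\mu-\delta)\delta}}{L(\mu-\delta)}+\frac1{\sqrt d},
\end{equation}
and the approximation error is
\[
\sigma=\nm{x_{T_0^c}}_{1,\w}=\omega\nm{x_{T_0^c}}_1+(1-\omega)\nm{x_{\tilde T^c\cap T_0^c}}_1 .
\]
The next statement contains \cite[Lemma 1]{zy}.

\begin{lemma}\label{lin}
Let $t>d$, and let $B$ have the RIP of order $tk$ with constant $\delta<\mu$. If $\nm{x+h}_{1,\w}\le\nm{x}_{1,\w}+\eta$ with $\eta\ge0$, then
\[
\nm{h}_2\le C_1\nm{Bh}_2+C_2R,\qquad\text{where } R=(2\sigma+\eta)/\sqrt k .
\]
\end{lemma}

\noindent
{\bf Proof of Lemma \ref{lin}.}
The hypothesis and the triangle inequality give $\nm{h_{T_0^c}}_{1,\w}\le\nm{h_{T_0}}_{1,\w}+\sqrt kR$. Adding $(1-\omega)\nm{h_{\tilde T\setminus T_0}}_1$ to both sides yields the cone inequality of Friedlander et al.\ \cite{fmsy},
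\[
\nm{h_{T_0^c}}_1\le\omega\nm{h_{T_0}}_1+(1-\omega)\nm{h_{T_0\triangle\tilde T}}_1+\sqrt kR .
\]
As in \cite{cl}, let $S$ index the $dk$ largest values of $|h_i|$ (with $S=[N]$ if $dk>N$). Put $X=\nm{h_S}_2$. We have $|T_0|\le k\le dk$, and $|T_0\triangle\tilde T|\le\beta k\le dk$ when $\omega<1$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{cone}
\nm{h_{S^c}}_1\le\nm{h_{T_0^c}}_1\le\sqrt k\,(\gamma X+R).
\end{equation}
Since $\nm{h_{S^c}}_\infty\le X/\sqrt{dk}$ and $\gamma\le\sqrt d$, it follows that
\begin{equation}\label{tail}
\nm{h}_2^2\le X^2+\nm{h_{S^c}}_\infty\nm{h_{S^c}}_1\le2X^2+\frac{XR}{\sqrt d}\le\Big(\sqrt2X+\frac R{\sqrt d}\Big)^2 .
\end{equation}

It remains to bound $X$. Lemma \ref{key} with $r=\lceil tk\rceil-dk\ge(t-d)k$, together with (\ref{cone}), gives
\[
X\le\sqrt{1+\delta}\,\nm{Bh}_2+\delta Y,\qquad Y=\sqrt{X^2+\frac{(\gamma X+R)^2}{t-d}} .
\]
Multiply by $\mu X$ and use $\mu XY\le\frac12(X^2+\mu^2Y^2)=X^2+\frac{\gamma XR}{L}+\frac{R^2}{2L}$. This gives
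\begin{equation}\label{quad}
(\mu-\delta)X^2\le\Big(\mu\sqrt{1+\delta}\,\nm{Bh}_2+\frac{\delta\gamma R}{L}\Big)X+\frac{\delta R^2}{2L}.
\end{equation}
For $b,c\ge0$, the inequality $X^2\le bX+c$ implies $X\le b+\sqrt c$. Therefore
\[
\sqrt2X\le C_1\nm{Bh}_2+\Big(C_2-\frac1{\sqrt d}\Big)R,
\]
and (\ref{tail}) finishes the proof. \hfill$\Box$

\medskip\noindent
{\bf Remark 2}\,\, Chen and Li \cite{cl} reach a quadratic inequality with the same coefficients as (\ref{quad}), which explains why the constants agree. Line (\ref{tail}) replaces a further lemma on power sums that they quote. It remains true with $R/\sqrt{8d}$ in the last bracket, so the term $1/\sqrt d$ in $C_2$ can be lowered to $1/\sqrt{8d}$.

\medskip
When signs are lost, restricted isometry is required of every set of at least half the rows.

\begin{definition}[SRIP \cite{vx}]
The matrix $A$ has the SRIP of order $n$ with bounds $\theta_-,\theta_+\in(0,2)$ if
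\[
\theta_-\nm{z}_2^2\le\nm{A_Iz}_2^2\le\theta_+\nm{z}_2^2
\]
for every $n$-sparse $z$ and every $I\subseteq[m]$ with $|I|\ge m/2$.
\end{definition}

In particular, all these submatrices $A_I$ have the RIP with constant $\max\{1-\theta_-,\theta_+-1\}$. We can now state the theorem of Zhou and Yu.

\begin{theorem}\label{main}
Let $x\in\R^N$ and $y=|Ax|+e$ with $\nm{e}_2\le\zeta$, and let $x$ be feasible for (\ref{min}), that is, $\nm{e}_2\le\varepsilon$. Let $t>d$, and suppose that $A$ has the SRIP of order $tk$ with bounds $\theta_-,\theta_+$ such that
\begin{equation}\label{cond}
t\ge\max\left\{d+\frac{\gamma^2(1-\theta_-)^2}{2\theta_--\theta_-^2},\ d+\frac{\gamma^2(1-\theta_+)^2}{2\theta_+-\theta_+^2}\right\}.
\end{equation}
Let $\delta\le\max\{1-\theta_-,\theta_+-1\}$ be any common RIP constant of order $tk$ for the matrices $A_I$ with $|I|\ge m/2$. Then $\delta\le\mu$, and every solution $x^\sharp$ of (\ref{min}) obeys
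\begin{equation}\label{stable}
\min\{\nm{x^\sharp-x}_2,\nm{x^\sharp+x}_2\}\le C_1(\zeta+\varepsilon)+C_2\frac{2\sigma}{\sqrt k},
\end{equation}
with $C_1,C_2$ given by (\ref{const}).
\end{theorem}

\noindent
{\bf Remark 3}\,\, Equality in (\ref{cond}) permits $\delta=\mu$. The denominators in (\ref{const}) then vanish, here as in \cite{zy}, and we read the right side of (\ref{stable}) as $+\infty$. Also, the proof uses the RIP of only one submatrix, on whose rows the signs agree. So $\delta$ may be taken to be the RIP constant of that submatrix alone, as in the proof in \cite{zy}.

\medskip\noindent
{\bf Remark 4}\,\, Feasibility of $x$ is implicit in \cite{zy}, where it is used in the first line of the proof. It cannot be dropped. To see this, let $\omega=1$, and take a matrix with an even number $m<N$ of rows for which (\ref{cond}) is strict. Such matrices exist for large $t$ and $N$: by \cite[Theorem 2.1]{vx}, Gaussian matrices with $O(tk\log(N/k))$ rows have, with high probability, the SRIP of order $tk$ with bounds independent of $t$. Append the row $\zeta b^T$, where $b$ is a unit vector in the kernel. The new matrix has the SRIP with bounds $\theta_-$ and $\theta_++\zeta^2$ for small $\zeta>0$, so (\ref{cond}) persists and $C_1$ stays bounded as $\zeta\to0$. Take $x=0$, $e=(0,\dots,0,\zeta)^T$ and $\varepsilon=0$. Then $b$ is feasible, and every feasible $z$ has $|\ip{b}{z}|=1$. The left side of (\ref{stable}) is at least $1$, while the right side is $C_1\zeta$.

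\medskip\noindent
{\bf Proof of Theorem \ref{main}.}
Since $2\theta-\theta^2=1-(1-\theta)^2$, condition (\ref{cond}) says exactly that $|1-\theta_\pm|\le\mu$. Thus $\delta\le\mu$, and by Remark 3 we may assume $\delta<\mu$.

We use the majority argument of \cite{vx,gwx}. After replacing $x^\sharp$ by $-x^\sharp$ if necessary, there is a set $I$ of at least $m/2$ rows on which $\ip{a_j}{x^\sharp}\ip{a_j}{x}\ge0$. Put $h=x^\sharp-x$. For $j\in I$ we have $|\ip{a_j}{h}|=\big||\ip{a_j}{x^\sharp}|-|\ip{a_j}{x}|\big|$, so
\[
\nm{A_Ih}_2\le\nm{\,|Ax^\sharp|-|Ax|\,}_2\le\varepsilon+\zeta .
\]
Since $x$ is feasible, $\nm{x+h}_{1,\w}\le\nm{x}_{1,\w}$. Lemma \ref{lin} with $B=A_I$ and $\eta=0$ gives (\ref{stable}). \hfill$\Box$

\section{Weighted Null Space Property}

For completeness we also prove \cite[Theorem 2]{zy}, which concerns noiseless data and is independent of Section 2.

\begin{theorem}\label{nsp}
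For $A\in\R^{m\times N}$, conditions (a) and (b) are equivalent.

\noindent
(a) For each $k$-sparse $x$, the minimizers of $\nm{z}_{1,\w}$ subject to $|Az|=|Ax|$ are exactly $\pm x$.

\noindent
(b) If $I\subseteq[m]$, $u\in\mathcal N(A_I)\setminus\{0\}$, $v\in\mathcal N(A_{I^c})\setminus\{0\}$ and $u+v$ is $k$-sparse, then $\nm{u+v}_{1,\w}<\nm{u-v}_{1,\w}$.
\end{theorem}

\noindent
{\bf Remark 5}\,\, The substitution below is the one used in \cite{wx,zy}. We only observe that it gives both implications at once, without the linear null space property.

\medskip\noindent
{\bf Proof of Theorem \ref{nsp}.}
Condition (a) says that $\nm{x}_{1,\w}<\nm{z}_{1,\w}$ whenever $x$ is $k$-sparse, $|Az|=|Ax|$ and $z\ne\pm x$. Make the invertible substitution $x=u+v$, $z=u-v$. Then $z\ne\pm x$ means that $u$ and $v$ are both nonzero. Moreover,
\[
\ip{a_j}{x}^2-\ip{a_j}{z}^2=4\ip{a_j}{u}\ip{a_j}{v},
\]
so $|Az|=|Ax|$ means that $A_Iu=0$ and $A_{I^c}v=0$ for some $I\subseteq[m]$. Thus the substitution turns (a) into (b). \hfill$\Box$

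\section{Conclusion}

The stability theorem of Zhou and Yu, with its original constants, follows from Lemma \ref{key}, the weighted cone inequality and a majority choice of sign. Lemma \ref{key} uses only sorting, the Cauchy--Schwarz inequality and the RIP on one set of coordinates. Since Lemma \ref{lin} concerns linear measurements, the same argument also shortens the proofs of the recovery theorems for $\ell_2$-bounded noise in \cite{cz,cl}.

\end{document}
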